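\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{A Short Proof of the Universal Learning Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why are there only three rates of universal learning? Bousquet, Hanneke, Moran, van Handel and Yehudayoff showed that the optimal rate of a concept class is exponential, linear, or arbitrarily slow, according to which infinite trees the class has. Their algorithms are built from winning strategies in infinite games. The strategies are shown to be measurable by means of ordinal game values and the Kunen--Martin theorem, run on batches whose size is estimated from the data, and combined by majority vote.

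We give a short proof of the same theorem, in the same generality, that uses none of these steps. It rests on the observation that a hereditary property of an i.i.d.\ sample either holds almost surely at every sample size or holds with exponentially small probability. One induction over such properties gives both the exponential and the linear rate. Beyond elementary probability, the proof quotes only the closure properties and the universal measurability of analytic sets.
\end{abstract}

\section{Introduction}

In the universal model of learning, a single algorithm must learn every distribution that is realizable by a given concept class, but the constants in its rate of convergence may depend on the distribution. The basic theorem of the subject, due to \citet*{BHMvHY}, determines the best rate for every class.

The theorem is easy to state, but the proof of its two upper bounds is long. It passes through game theory, online learning and descriptive set theory, and then needs a further statistical construction to obtain any rate at all. The purpose of this paper is to give a direct proof.

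\subsection{The learning problem}

We work in the setting of \citet{BHMvHY}. The domain $\X$ is a Polish space. The concept class $\cH\subseteq\{0,1\}^\X$ has at least three members and is \textbf{measurable}: $\cH=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h:\Theta\times\X\to\{0,1\}$. These assumptions hold throughout.

Put $\Z=\X\times\{0,1\}$. For a distribution $P$ on $\Z$, let $\er(h)=P\{(x,y):h(x)\ne y\}$, and call $P$ \textbf{realizable} if $\inf_{h\in\cH}\er(h)=0$. An \textbf{algorithm} consists of universally measurable maps $\Z^n\times\X\to\{0,1\}$, one for each $n\ge1$. Given $n$ independent examples from $P$, it produces a classifier $\hat h_n$. By Fubini's theorem, $\E[\er(\hat h_n)]$ is the probability that $\hat h_n$ errs on one more independent example, the test example.

\begin{defn}
The class $\cH$ is \textbf{learnable at rate $R$} if some algorithm has the following property: each realizable $P$ admits $C,c>0$ with $\E[\er(\hat h_n)]\le CR(cn)$ for all $n$. It is \textbf{not learnable faster than $R$} if each algorithm admits a realizable $P$ and $C,c>0$ with $\E[\er(\hat h_n)]\ge CR(cn)$ for infinitely many $n$. It has \textbf{optimal rate $R$} if both statements hold, and it \textbf{requires arbitrarily slow rates} if the second holds whenever $R(n)\to0$.
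\end{defn}

\subsection{Main result}

A \textbf{sample} is an element of the Polish space $\Z^*=\bigsqcup_{n\ge0}\Z^n$. For a sample $S$ and tuples $x\in\X^k$, $y\in\{0,1\}^k$, we write $S\cdot(x,y)$ for $S$ followed by $(x^1,y^1),\dots,(x^k,y^k)$. Let $A_\cH$ be the set of samples that are consistent with some $h\in\cH$.

\begin{defn}\label{defn:tree}
Let $\bk=(k_1,k_2,\dots)$ be a sequence of positive integers. A \textbf{node} of depth $d\ge0$ is an element of $\{0,1\}^{k_1}\times\dots\times\{0,1\}^{k_d}$. A \textbf{$\bk$-tree} for $\cH$ of depth $D\le\infty$ is a family of samples $S_u\in A_\cH$, indexed by the nodes of depth at most $D$, such that the root carries the empty sample and each node $u$ of depth $d<D$ has a tuple $x_u\in\X^{k_{d+1}}$ with
\[
 S_{uy}=S_u\cdot(x_u,y)\qquad\text{for all }y\in\{0,1\}^{k_{d+1}}.
\]
It is a \textbf{Littlestone tree} when $k_t=1$ for all $t$, and a \textbf{VCL tree} when $k_t=t$ for all $t$.
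\end{defn}

These are the usual trees, except that each node records the whole path that leads to it. We prove the following result in full.

\begin{thm}[{\citealp[Theorems 1.6 and 1.9]{BHMvHY}}]\label{thm:main}
Let $\cH$ be a measurable class with $|\cH|\ge3$.
\begin{itemize}
\item If $\cH$ has no infinite Littlestone tree, its optimal rate is $e^{-n}$.
\item If $\cH$ has an infinite Littlestone tree and no infinite VCL tree, its optimal rate is $1/n$.
\item If $\cH$ has an infinite VCL tree, it requires arbitrarily slow rates.
\end{itemize}
Exactly one of the three conclusions holds for $\cH$.
\end{thm}

As in the original paper, the algorithms are deterministic, and the lower bounds have absolute constants and also apply to randomized algorithms.

\subsection{Technical overview}

\subsubsection{Upper bounds}

The original proof first constructs an online algorithm that succeeds after a finite random time. It has no tail bound for that time, and so it runs many copies on batches of data, estimates a suitable batch size, and takes a vote.

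We work instead with \emph{hereditary} sets of samples, that is, sets closed under deleting and reordering examples. A long sample lies outside such a set as soon as one of its blocks does. So if samples from $P$ can leave the set at all, they do so with overwhelming probability, and we say that $P$ \emph{escapes} the set. To find out whether $P$ escapes, an algorithm need only check whether its own sample belongs to the set.

Call a hereditary set $A$ \emph{good} if one algorithm attains the desired rate on all realizable distributions that escape $A$. The set $A_\cH$ is good vacuously, and our goal is to show that $\varnothing$ is good. There are two ways to make new good sets.
\begin{itemize}
\item A countable intersection of good sets is good: use the algorithm of the first set that the sample has left.
\item If $A$ is good, so is the set $\partial_kA$ of samples that remain in $A$ under all labelings of some $k$ additional points. Indeed, suppose that $P$ escapes $\partial_kA$ but not $A$. After a typical sample, the labelings that keep us in $A$ include the true one and have VC dimension less than $k$. For $k=1$ this determines the true label. For larger $k$ it gives error $O(k/n)$.
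\end{itemize}
An induction principle, Proposition~\ref{prop:ind}, says that these two operations lead to $\varnothing$ unless there is an infinite tree. Its proof obtains the tree as a limit of finite trees in a complete metric space.

\subsubsection{Lower bounds}

Here we keep the idea of \citet{BHMvHY}, which is to place the distribution on a random branch of the tree. We only merge their two arguments into one lemma and shorten the choice of parameters.

\subsubsection{Measurability and explicit algorithms}

Our algorithms do nothing but test membership in countably many analytic sets, so their measurability needs no separate theory. Ordinals appear only in Appendix~\ref{app:explicit}, which is not part of the proof. There we unwind the induction into an explicit rule. One finds that the ordinal version of Littlestone's Standard Optimal Algorithm, applied once to the whole sample, already has the exponential rate.

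\subsection{Related work}

\subsubsection{Universal rates}

The closest work is \citet{BHMvHY}. Its refinement by \citet{BHMST} uses trees of constant width and bounds of the form $O(d)/n+Ce^{-cn}$, with the exponential rate as the case $d=0$. Theorem~\ref{thm:upper} is stated in that form, and with $k_t=d+1$ it gives their upper bound. That paper, the multiclass extensions of \citet{KVK} and \citet{HMZ}, and the agnostic theory of \citet{HM} all rely on strategies in Gale--Stewart games. We know of no earlier proof of the upper bounds that avoids them. The lower bounds have precursors in \citet{DGL}, \citet{Sch} and \citet{AL}.

\subsubsection{Prediction rules}

The operation $\partial_1$ is the recursion behind the dimension and the algorithm of \citet{Lit}. The same recursion on analytic sets of game positions appears in \citet[Corollary B.11]{BHMvHY}, where it serves to prove measurability. What we add is that heredity makes these sets deliver the rates directly. \citet[Theorem 5.6]{MM} show that the ordinal Standard Optimal Algorithm almost surely reaches zero error, a statement without a rate. An order on finite samples that descends as data accumulate is used by \citet{Lu} for adversarial prediction.

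The predictor in Lemma~\ref{lem:predict} is a version of the one-inclusion algorithm of \citet*{HLW}. Applying it to a set of permitted labelings, in place of a class of functions, is an idea of \citet{BHMvHY}; see also \citet{AHHM}.

\subsubsection{Boundedness theorems}

Proposition~\ref{prop:ind} is a special-purpose relative of the Kunen--Martin theorem and of the boundedness theorem for analytic derivations \citep{Del}. Its proof follows a classical pattern, in which a large set is repeatedly cut into countably many pieces and a large piece is kept. The pattern is familiar from the separation theorems of Lusin and Novikov \citep{Kec}; see \citet{Shi} for another instance. None of these theorems is invoked in the argument.

\section{Hereditary sets}\label{sec:her}

This section introduces the objects over which the induction runs, and then the induction principle itself. The facts about analytic sets that we use are listed in Appendix~\ref{app:analytic}.

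\subsection{Escape and derivatives}

\begin{defn}
A set $A\subseteq\Z^*$ is \textbf{hereditary} if deleting or reordering examples of a sample in $A$ always gives a sample in $A$. A distribution $P$ \textbf{escapes} a hereditary analytic set $A$ if $P^s(A)<1$ for some $s\ge1$, where $P^s$ is the law of $s$ independent examples.
\end{defn}

\begin{lem}\label{lem:escape}
If $P$ escapes $A$, there are $C,c>0$ such that $P^n(A)\le Ce^{-cn}$ for all $n$.
\end{lem}

\begin{proof}
Let $P^s(A)<1$. A sample of size $n$ contains $\lfloor n/s\rfloor$ disjoint blocks of size $s$. If the sample lies in $A$, so does every block. Hence $P^n(A)\le P^s(A)^{\lfloor n/s\rfloor}$.
\end{proof}

For $k\ge1$, define the \textbf{derivative}
\[
 \partial_kA=\bigl\{S:\text{ there is }x\in\X^k\text{ such that }S\cdot(x,y)\in A\text{ for all }y\in\{0,1\}^k\bigr\}.
\]

\begin{lem}\label{lem:basic}
The set $A_\cH$ is hereditary and analytic, and no realizable $P$ escapes it. If $A$ is hereditary, then $\partial_kA$ is a hereditary subset of $A$. If $A$ is analytic, so is $\partial_kA$.
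\end{lem}

\begin{proof}
The claims about heredity and inclusion follow from the definitions. The set $A_\cH$ is a projection of the Borel set $\{(\theta,S):\mathsf h(\theta,\cdot)\text{ is consistent with }S\}$. The set $\partial_kA$ is a projection of $\bigcap_y\{(S,x):S\cdot(x,y)\in A\}$, a finite intersection of continuous preimages of $A$. Finally, if $P$ is realizable, then $P^s(A_\cH)\ge\sup_{h\in\cH}(1-\er(h))^s=1$.
\end{proof}

\begin{examp}
Let $\cH$ be the class of thresholds $\mathbf 1_{x\ge a}$ on $\mathbb N$. A sample lies in $\partial_1^{\,j}A_\cH$ exactly when at least $2^j$ thresholds are consistent with it, so none of these sets is empty. Their intersection $B$ consists of the samples with no label $1$, and $\partial_1B=\varnothing$.
\end{examp}

\subsection{An induction principle}

In the example, derivatives and one intersection lead from $A_\cH$ to the empty set. In general, the only obstacle is an infinite tree.

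\begin{prop}\label{prop:ind}
Let $\G$ be a nonempty family of hereditary subsets of $A_\cH$ that is closed under countable intersections and under $\partial_{k_t}$ for every $t$. If $\varnothing\notin\G$, then $\cH$ has an infinite $\bk$-tree.
\end{prop}

\begin{proof}
As $A_\cH$ is analytic, it is the image of a complete separable metric space $W$ under a continuous map $\pi$. A \emph{code} of depth $d$ is a family $w=(w_u)$ of points of $W$, indexed by the finitely many nodes of depth at most $d$, such that $(\pi(w_u))$ is a $\bk$-tree. Its \emph{leaves} are the samples $\pi(w_u)$ with $u$ of depth $d$. Let $\cC_d$ be the set of these codes, with the maximum metric. Each $\pi(w_u)$ lies in $A_\cH$ automatically, and the other conditions in Definition~\ref{defn:tree} only prescribe lengths, labels and equalities between points. Thus $\cC_d$ is a closed subset of a finite power of $W$.

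Call $L\subseteq\cC_d$ \emph{large} if for every $A\in\G$, some code in $L$ has all its leaves in $A$. We make three observations.
\begin{enumerate}
\item[(a)] \emph{$\cC_0$ is large.} Every $A\in\G$ is nonempty and hereditary, so it contains the empty sample.
\item[(b)] \emph{If a countable union $\bigcup_iM_i\subseteq\cC_d$ is large, then some $M_i$ is large.} Otherwise, let $A_i\in\G$ witness that $M_i$ is not large. Then $\bigcap_iA_i\in\G$ witnesses that the union is not large.
\item[(c)] \emph{If $L\subseteq\cC_d$ is large, so is the set $L^+$ of codes in $\cC_{d+1}$ that extend a code in $L$.} Given $A\in\G$, take a code in $L$ whose leaves $S_u$ all lie in $\partial_{k_{d+1}}A\in\G$. For each leaf, choose $x_u$ so that all the samples $S_u\cdot(x_u,y)$ lie in $A$. Since $A\subseteq\pi(W)$, each of them equals $\pi(w_{uy})$ for some $w_{uy}\in W$. This gives a code in $L^+$ with all its leaves in $A$.
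\end{enumerate}

Put $L_0=\cC_0$. Given a large $L_d$, use separability to cut $L_d^+$ into countably many pieces of diameter at most $2^{-d-1}$, and let $L_{d+1}$ be a large piece. Pick a code $w^{(e)}\in L_e$ for every $e$. For $e\ge d\ge1$, the restriction of $w^{(e)}$ to depth $d$ lies in $L_d$, which has diameter at most $2^{-d}$. So for each node $u$, the points $w^{(e)}_u$ form a Cauchy sequence and converge to some $w_u\in W$. As $\cC_d$ is closed, the restriction of $(w_u)$ to any depth $d$ is a code. Hence $(\pi(w_u))$ is an infinite $\bk$-tree.
\end{proof}

\section{Exponential and linear rates}\label{sec:upper}

Both upper bounds in Theorem~\ref{thm:main} are cases of the following statement.

\begin{thm}\label{thm:upper}
If $\cH$ has no infinite $\bk$-tree, there is an algorithm such that each realizable $P$ admits an index $t$ and constants $C,c>0$ with
\begin{equation}\label{eq:rate}
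 \E[\er(\hat h_n)]\le\frac{4(k_t-1)}{n}+Ce^{-cn}\qquad\text{for all }n.
\end{equation}
\end{thm}

\subsection{Prediction inside a hereditary set}

For $y\in\{0,1\}^m$, let $y^{\oplus i}$ be $y$ with its $i$th coordinate flipped. A set $F\subseteq\{0,1\}^m$ \emph{shatters} a set of coordinates if all patterns on those coordinates occur in $F$. The next lemma is a form of the one-inclusion lemma of \citet{HLW}. Its short proof is included in Appendix~\ref{app:oig}.

\begin{lem}\label{lem:oig}
One can assign to each $F\subseteq\{0,1\}^m$ a function $\rho_F:\{0,1\}^m\to\{0,1,2,\dots\}$, with $\rho_{\sigma F}(\sigma y)=\rho_F(y)$ for every permutation $\sigma$ of the coordinates, so that the following holds. If $F$ shatters no $k$ coordinates and $y\in F$, then $\rho_F(y^{\oplus i})\ge\rho_F(y)$ for at most $2(k-1)$ indices $i$.
\end{lem}

\begin{lem}\label{lem:predict}
For every hereditary analytic set $A$ there is an algorithm such that, whenever $P$ does not escape $A$,
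\[
 \E[\er(\hat h_n)]\le\frac{4(k-1)}{n}+P^{\lceil n/2\rceil}(\partial_kA)\qquad\text{for all }k,n\ge1.
\]
\end{lem}

\begin{proof}
Let $S$ consist of the first $\lceil n/2\rceil$ training examples. The remaining training examples, followed by the test example, have points $X\in\X^m$ and labels $Y\in\{0,1\}^m$, where $m=\lfloor n/2\rfloor+1\ge n/2$. Put
\[
 F=\{y\in\{0,1\}^m:S\cdot(X,y)\in A\}.
\]
The algorithm knows $F$ and all coordinates of $Y$ but the last. It fills in the last coordinate so as to maximize $\rho_F$, choosing $0$ in a tie. The prediction is determined by the training labels and by finitely many analytic conditions, so it is universally measurable.

If $F$ shatters $k$ coordinates, then by heredity the corresponding $k$ points of $X$ witness that $S\in\partial_kA$. By Lemma~\ref{lem:oig}, therefore, at most $2(k-1)$ of the events
\[
 E_i=\{S\notin\partial_kA,\ Y\in F,\ \rho_F(Y^{\oplus i})\ge\rho_F(Y)\},\qquad 1\le i\le m,
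\]
can occur together. Permuting the last $m$ examples preserves the joint law of the data and, as $A$ is closed under reordering, permutes the coordinates of $F$ and of $Y$ in the same way. So the events $E_i$ are equally likely, and $\Prob(E_m)\le2(k-1)/m\le4(k-1)/n$.

Since $P$ does not escape $A$, we have $Y\in F$ almost surely. In that case a mistake implies that $E_m$ occurs or that $S\in\partial_kA$.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Say that an algorithm \emph{handles} $P$ if \eqref{eq:rate} holds for some $t,C,c$. This property is preserved if the output is changed on an event whose probability is exponentially small in $n$. Call a hereditary analytic set $A\subseteq A_\cH$ \emph{good} if a single algorithm handles every realizable $P$ that escapes $A$. By Lemma~\ref{lem:basic}, $A_\cH$ is good. We check two closure properties. In both, the new algorithm selects one of countably many algorithms by testing membership in countably many analytic sets, so it is universally measurable.

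\smallskip
\emph{If $A_1,A_2,\dots$ are good, so is $\bigcap_iA_i$.} The intersection is hereditary and analytic. Given the training sample, run the algorithm of the first $A_i$ that does not contain it, and predict $0$ if there is no such set. Suppose that a realizable $P$ escapes $\bigcap_iA_i$. By countable additivity it escapes some $A_i$; take the least such $i$. The sample lies in $A_1,\dots,A_{i-1}$ almost surely, and by Lemma~\ref{lem:escape} it lies in $A_i$ with exponentially small probability. Outside an event of exponentially small probability, we therefore run the algorithm of $A_i$, which handles $P$.

\smallskip
\emph{If $A$ is good, so is $\partial_{k_t}A$.} This is a hereditary analytic subset of $A_\cH$ by Lemma~\ref{lem:basic}. If the training sample is outside $A$, run the algorithm that witnesses that $A$ is good. Otherwise, run the algorithm of Lemma~\ref{lem:predict} for $A$. Suppose that a realizable $P$ escapes $\partial_{k_t}A$. If $P$ also escapes $A$, then the first algorithm handles $P$, and it is the one we run except with exponentially small probability. If $P$ does not escape $A$, we almost surely run the second algorithm. It handles $P$ because $P^{\lceil n/2\rceil}(\partial_{k_t}A)$ is exponentially small by Lemma~\ref{lem:escape}.

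\smallskip
As $\cH$ has no infinite $\bk$-tree, Proposition~\ref{prop:ind} shows that $\varnothing$ is good. Every distribution escapes $\varnothing$, so one algorithm handles all realizable distributions.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm may use internal randomness that is independent of the data.

\begin{thm}\label{thm:lower}
Fix an algorithm. In each of the following cases there is a realizable $P$ for which the stated inequality holds for infinitely many $n$.
\begin{enumerate}
\item[\rm(a)] Always: $\E[\er(\hat h_n)]\ge2^{-n-2}$.
\item[\rm(b)] If $\cH$ has an infinite Littlestone tree: $\E[\er(\hat h_n)]\ge1/(20n)$.
\item[\rm(c)] If $\cH$ has an infinite VCL tree and $R(n)\to0$ is given: $\E[\er(\hat h_n)]\ge R(n)$.
\end{enumerate}
\end{thm}

Part (a) is due to \citet{Sch}. Parts (b) and (c) come from two choices of weights in one construction.

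\subsection{A random branch is hard to learn}

\begin{lem}\label{lem:branch}
Suppose that $\cH$ has an infinite $\bk$-tree. Let $(p_t)_{t\ge1}$ be a probability vector, and let $n_1<n_2<\cdots$ and $t_1,t_2,\dots$ be positive integers such that $p_{t_j}>0$ and
\begin{equation}\label{eq:weights}
 n_j\Bigl(\frac{p_{t_j}}{k_{t_j}}+\sum_{s>t_j}p_s\Bigr)\le\frac12\qquad\text{for all }j.
\end{equation}
Then each algorithm admits a realizable $P$ with $\E[\er(\hat h_{n_j})]\ge p_{t_j}/5$ for infinitely many $j$.
\end{lem}

\begin{proof}
For a branch $b=(b_1,b_2,\dots)$, with $b_t\in\{0,1\}^{k_t}$, define $P_b$ as follows. Draw an index $(T,I)$ with $\Prob\{(T,I)=(t,i)\}=p_t/k_t$ for $1\le i\le k_t$, and output the $I$th point of the tuple $x_{b_1\cdots b_{T-1}}$ with the label $b_T^I$. A concept consistent with $S_{b_1\cdots b_d}$ has error at most $\sum_{t>d}p_t$, so $P_b$ is realizable.

Now let all bits of $b$ be independent fair coins, independent also of the indices of the examples. Only countably many examples can occur, so all the events below are measurable. Fix $j$, and condition on the test index being $(t_j,i)$. By \eqref{eq:weights} and a union bound, with probability at least $1/2$ none of the $n_j$ training indices equals $(t_j,i)$ or has first coordinate greater than $t_j$. For any such training indices, the training sample and the test point are functions of bits of $b$ other than $b_{t_j}^i$. That bit is the test label, so the algorithm errs with conditional probability $1/2$. Hence
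\[
 f_j(b)=\Prob\{\hat h_{n_j}\text{ errs on the test example}\mid b,\ T=t_j\},
\]
where $T$ refers to the test example, satisfies $\E f_j\ge1/4$. Fatou's lemma applied to $1-f_j\ge0$ gives $\E[\limsup_jf_j]\ge1/4$. So some branch $b$ has $f_j(b)\ge1/5$ for infinitely many $j$. Under $P_b$ we have $\E[\er(\hat h_{n_j})]\ge p_{t_j}f_j(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix $x\in\X$. Since $|\cH|\ge3$, there are $h_0,h_1\in\cH$ that agree at $x$ and differ at some $x'$. Let $P_i$ be uniform on $\{(x,h_i(x)),(x',h_i(x'))\}$. With probability $2^{-n-1}$, all training points equal $x$ and the test point is $x'$. The algorithm then has the same input under $P_0$ and $P_1$, while the test labels differ. So its two expected errors sum to at least $2^{-n-1}$, and for one of the two distributions the expected error is at least $2^{-n-2}$ infinitely often.

(b) Here $k_t=1$. Take $p_t=2^{-t}$, $t_j=j+1$ and $n_j=2^{j-1}$ in Lemma~\ref{lem:branch}. Then \eqref{eq:weights} holds with equality, and $p_{t_j}/5=1/(20n_j)$.

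(c) Here $k_t=t$. Put $q_1=1/2$ and $n_0=0$. Given $q_j$, choose $n_j>n_{j-1}$ with $R(n_j)\le q_j/5$, and set $t_j=2n_j$ and $q_{j+1}=q_j/(4n_j)$. Then $\sum_jq_j<1$. Let $p_{t_j}=q_j$, and give the remaining mass to $t=1$. We have $p_{t_j}/k_{t_j}=q_j/(2n_j)$ and $\sum_{s>t_j}p_s\le2q_{j+1}=q_j/(2n_j)$. So the left side of \eqref{eq:weights} is at most $q_j\le1/2$, and Lemma~\ref{lem:branch} applies.
\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} with $k_t=1$ gives the rate $e^{-n}$ when there is no infinite Littlestone tree. With $k_t=t$ it gives the rate $1/n$ when there is no infinite VCL tree. Theorem~\ref{thm:lower} supplies the three lower bounds. The three hypotheses cover all classes. The three conclusions exclude one another, because $e^{-cn}=o(1/n)$ and $1/n=o(n^{-1/2})$.
\end{proof}

\appendix

\section{Mathematical background}

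\subsection{Analytic sets}\label{app:analytic}

A subset of a Polish space is \textbf{analytic} if it is empty or is a continuous image of a Polish space. It is \textbf{universally measurable} if it is measurable for the completion of every Borel probability measure. The universally measurable sets form a $\sigma$-algebra, and a map into $\{0,1\}$ is universally measurable if it is the indicator of such a set. We use two textbook facts \citep[Section 14.A and Theorem 21.10]{Kec}.
\begin{itemize}
\item Borel sets are analytic. Analytic sets are closed under countable unions, countable intersections, and images and preimages under continuous maps between Polish spaces.
\item Analytic sets are universally measurable.
\end{itemize}

\subsection{One-inclusion graphs}\label{app:oig}

\begin{proof}[Proof of Lemma~\ref{lem:oig}]
View $G\subseteq\{0,1\}^m$ as an induced subgraph of the cube, with $e(G)$ edges. We first show, following \citet{HLW}, that $e(G)\le(k-1)|G|$ if $G$ shatters no $k$ coordinates. If $m=0$ or $k=1$, there are no edges. Otherwise, let $G_0,G_1\subseteq\{0,1\}^{m-1}$ be the two sections of $G$ along the last coordinate. Their union $U$ shatters no $k$ coordinates, and their intersection $V$ shatters no $k-1$ coordinates. By induction on $m$,
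\[
 e(G)=e(G_0)+e(G_1)+|V|\le e(U)+e(V)+|V|\le(k-1)(|U|+|V|)=(k-1)|G|.
\]

Now dismantle $F$ in rounds $1,2,\dots$, deleting in each round all vertices of minimum degree in the remaining graph. Let $\rho_F(y)$ be the round in which $y$ is deleted, and let $\rho_F=0$ outside $F$. This definition commutes with permutations of the coordinates. For $y\in F$, the neighbors with $\rho_F(y^{\oplus i})\ge\rho_F(y)$ are those present at the start of round $\rho_F(y)$. Their number is the minimum degree of the graph $G\subseteq F$ that remains at that time, which is at most $2e(G)/|G|\le2(k-1)$.
\end{proof}

\section{Explicit algorithms}\label{app:explicit}

This appendix is not needed for Theorem~\ref{thm:main}. It describes the algorithm that lies behind the induction.

Suppose that $\cH$ has no infinite $\bk$-tree. Write countable ordinals as $\lambda+j$, where $\lambda$ is zero or a limit and $j$ is finite, and define
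\[
 A^0=A_\cH,\qquad A^{\lambda+j+1}=\partial_{k_{j+1}}A^{\lambda+j},\qquad A^\lambda=\bigcap_{\alpha<\lambda}A^\alpha\quad\text{for limits }\lambda.
\]
These sets are decreasing, hereditary and analytic. Let $\G$ consist of the hereditary subsets of $A_\cH$ that contain some $A^\alpha$. This family is closed under countable intersections, since countably many countable ordinals have a countable upper bound. It is also closed under $\partial_{k_t}$: if $A\supseteq A^\alpha$ and $\lambda>\alpha$ is a countable limit, then $\partial_{k_t}A\supseteq\partial_{k_t}A^{\lambda+t-1}=A^{\lambda+t}$. By Proposition~\ref{prop:ind}, some $A^\alpha$ is empty.

Each $S\in A_\cH$ therefore has a \textbf{rank} $\rk(S)$, the largest $\alpha$ with $S\in A^\alpha$. Put $\rk(S)=-1$ for $S\notin A_\cH$. The rank takes countably many values, each on a universally measurable set. Let $S_n$ denote the training sample.

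\begin{prop}
The following algorithm satisfies Theorem~\ref{thm:upper}: run the algorithm of Lemma~\ref{lem:predict} with $A=A^{\rk(S_n)}$, and predict $0$ if $\rk(S_n)=-1$. When $k_t=1$ for all $t$, so does the algorithm that gives $x$ the label $y$ maximizing $\rk(S_n\cdot(x,y))$, with $0$ in a tie.
\end{prop}

\begin{proof}
Let $P$ be realizable, and consider the least $\alpha$ such that $P$ escapes $A^\alpha$. It is not $0$ by Lemma~\ref{lem:basic}, and it is not a limit by countable additivity. So $\alpha=\beta+1$ for some $\beta$. Samples of every size then have rank at least $\beta$ almost surely, and by Lemma~\ref{lem:escape}, $\rk(S_n)=\beta$ except with exponentially small probability.

The first claim follows from Lemmas~\ref{lem:predict} and~\ref{lem:escape}, since $A^{\beta+1}=\partial_{k_t}A^\beta$ for some $t$. For the second, if $\rk(S_n)=\beta$ then $S_n\notin\partial_1A^\beta$. So at most one label of the test point gives a sample of rank at least $\beta$, and almost surely the true label does.
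\end{proof}

The second rule is the Standard Optimal Algorithm of \citet{Lit}, with the ordinal $\rk$ in the role of the Littlestone dimension of the version space.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)Alon, Hanneke, Holzman, and Moran]{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In \emph{FOCS}, pages 658--671, 2021.

\bibitem[Antos and Lugosi(1998)]{AL}
A.~Antos and G.~Lugosi.
Strong minimax lower bounds for learning.
\emph{Machine Learning}, 30:31--56, 1998.

\bibitem[Bousquet et~al.(2021)Bousquet, Hanneke, Moran, van Handel, and Yehudayoff]{BHMvHY}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning.
In \emph{STOC}, pages 532--541, 2021. Statement numbers refer to arXiv:2011.04483.

\bibitem[Bousquet et~al.(2023)Bousquet, Hanneke, Moran, Shafer, and Tolstikhin]{BHMST}
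O.~Bousquet, S.~Hanneke, S.~Moran, J.~Shafer, and I.~Tolstikhin.
Fine-grained distribution-dependent learning curves.
In \emph{COLT}, 2023. arXiv:2208.14615.

\bibitem[Dellacherie(1977)]{Del}
C.~Dellacherie.
Les d\'erivations en th\'eorie descriptive des ensembles et le th\'eor\`eme de la borne.
In \emph{S\'eminaire de Probabilit\'es XI}, Lecture Notes in Math.\ 581, pages 34--46. Springer, 1977.

\bibitem[Devroye et~al.(1996)Devroye, Gy\"orfi, and Lugosi]{DGL}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Hanneke and Moran(2026)]{HM}
S.~Hanneke and S.~Moran.
A theory of universal agnostic learning. arXiv:2601.20961, 2026.

\bibitem[Hanneke et~al.(2023)Hanneke, Moran, and Zhang]{HMZ}
S.~Hanneke, S.~Moran, and Q.~Zhang.
Universal rates for multiclass learning.
In \emph{COLT}, 2023. arXiv:2307.02066.

\bibitem[Haussler et~al.(1994)Haussler, Littlestone, and Warmuth]{HLW}
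D.~Haussler, N.~Littlestone, and M.~Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Kalavasis et~al.(2022)Kalavasis, Velegkas, and Karbasi]{KVK}
A.~Kalavasis, G.~Velegkas, and A.~Karbasi.
Multiclass learnability beyond the PAC framework: Universal rates and partial concept classes.
arXiv:2210.02297, 2022.

\bibitem[Kechris(1995)]{Kec}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Littlestone(1988)]{Lit}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Lu(2026)]{Lu}
Z.~Lu.
An order-theoretic characterization of consistent inductive inference. arXiv:2609.28551, 2026.

\bibitem[Malliaris and Moran(2022)]{MM}
M.~Malliaris and S.~Moran.
The unstable formula theorem revisited via algorithms. arXiv:2212.05050, 2022.

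\bibitem[Schuurmans(1997)]{Sch}
D.~Schuurmans.
Characterizing rational versus exponential learning curves.
\emph{Journal of Computer and System Sciences}, 55(1):140--160, 1997.

\bibitem[Shinko(n.d.)]{Shi}
F.~Shinko.
Lusin--Novikov via $\sigma$-ideals. Note,
\url{https://math.berkeley.edu/~forte/notes/lusin_novikov.pdf}.

\end{thebibliography}

\end{document}
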